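# The Cost of Negative Mixing Weights: Sharp Generalization Bounds for Opposite Lookahead with Convex Losses on Random Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opposite lookahead (Ole) starts each round of decentralized federated learning beyond the neighborhood average, by an extrapolation coefficient $\beta$. At the values used in practice this creates negative mixing weights, for which the usual stability argument fails. We determine the worst-case generalization error of the method, up to constants, for smooth convex Lipschitz losses when each client mixes with $k$ fresh random neighbors per round.

Consider $m$ clients with $n$ samples each, running $T$ rounds of $K\le n$ local SGD steps of size $\eta\le1/L$. Put $s=KT/(mn)$ and $h=\min\{\eta KL,1\}$. For $\beta\le1/k$ the error has the centralized order $\eta G^2s$. For fixed $\beta\in(1/k,1)$, large $m$, $hKT\ge n$ and $T\gtrsim\log m$, it is
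$$\Theta\big(\eta G^2\,[\,s+(hs)^{1/q}\,]\big),$$
where $q\in(1,2)$ is the exponent at which the mixing weights have unit $\ell_q$ norm. After one pass with $h=1$, collaboration therefore reduces the error by a factor $m^{1/q}$ instead of $m$, and $q\to2$ as $\beta\to1$.

The lower bound concerns the actual generalization error and holds for IID data. It also gives a problem on which Ole has polynomially larger excess risk than every nonnegative averaging scheme with the same step size and duration. Finally, for convex losses we bound the error of any signed mixing scheme that preserves averages and contracts disagreement, on any topology.

## I. Introduction

In decentralized federated learning (DFL), clients alternate local training with communication among neighbors. A central question is whether the resulting model generalizes as well as a centrally trained one. For smooth convex losses and nonnegative mixing weights, the worst-case guarantees agree: the averaged model obeys the stability bound of centralized SGD on all $mn$ samples, whatever the topology [4], [5]. The proof uses the fact that an average cannot increase the total size of a perturbation.

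Several ways of speeding up DFL give up nonnegativity. Li et al. [1] proposed OledFL, which replaces the gossip matrix $\mathbf W$ by $(1+\beta)\mathbf W-\beta\mathbf I$, and related it to Chebyshev acceleration. Their best results use ten random neighbors per round and $\beta=0.99$ or $0.8$. They derive a stability upper bound and infer from it that a larger $\beta$ improves generalization. That bound requires $\beta=O(1/\sqrt m)$, so it does not reach the regime in which the method is used. In that regime a client gives its own model a negative weight, and the total size of a perturbation can grow geometrically.

We ask what negative weights do to generalization. For convex losses on random topologies, we find that they change the *exponent* of the number of clients. Our contributions are as follows.

- **A sharp law (Theorem 1).** We prove matching upper and lower bounds for fixed signed weights $\omega_0,\dots,\omega_k$ with $\sum\omega_l=1$ and $\sum\omega_l^2<1$. The exponent solves $\sum|\omega_l|^q=1$. The bounds match when $m$ is large, $K\le n$, $hKT\ge n$ and $T\gtrsim\log m$. For OledFL they locate a transition at $\beta=1/k$ and cover every $\beta<1$.
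- **A separation in test loss (Theorem 2).** After one pass with $h=1$, the excess risk of OledFL can exceed that of DFedAvg, run with the same parameters, by a factor of order $m^{2-2/q}$.
- **A guarantee for arbitrary topologies (Theorem 3).** Any signed scheme that preserves averages and contracts disagreement has the centralized bound plus an explicit square-root term.

These are worst-case statements, with constants that depend on the weights. They do not contradict the accuracy gains measured in [1] on neural networks. They show that, in our setting, such gains cannot come from an improved worst-case generalization bound.

## II. Related Work

**Signed mixing.** Negative weights arise in optimal distributed averaging [9], Chebyshev acceleration [10] and over-relaxed gossip [11]. These works study convergence speed. Relaxed initialization [8] is the centralized counterpart of Ole, and its stability analysis also assumes a small coefficient.

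**Generalization of DFL.** Stability analysis goes back to [2] and, for SGD, to [3]. Richards and Rebeschini [4] and Le Bars et al. [5] obtained the topology-independent convex bound that serves as our baseline. Recent extensions treat directed networks [6] and high-probability bounds [7], again with nonnegative weights. We know of no earlier generalization lower bound that isolates the effect of negative weights.

| Work | Losses | Mixing | Result compared here |
|---|---|---|---|
| [4], [5] | convex | nonnegative | centralized upper bound |
| [1] | non-convex | Ole with $\beta=O(1/\sqrt m)$ | upper bound |
| Theorem 1 | convex | signed, random topology | matching bounds |
| Theorem 3 | convex | signed and contracting, any topology | upper bound |

**Techniques.** The equation $\sum|\omega_l|^q=1$ and the device of stopping a branching process at a fixed weight come from the theory of smoothing transforms [12]. Glasgow, Yuan and Ma [13] used asymmetric curvature to turn client disagreement into drift. Square-root accumulation of perturbations appears in the stability theory of nonsmooth SGD [14]. Overfitting examples that give each sample its own coordinates are also standard; see [15].

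## III. Methodology

### A. Notations

For $X=(x_1,\dots,x_m)\in(\mathbb R^d)^m$, write
$$\bar X=\frac1m\sum_ix_i,\qquad X^\perp=(x_i-\bar X)_i,\qquad |X|_r^r=\frac1m\sum_i\|x_i\|^r .$$
A vector added to $X$ is added at every client. Two dimensionless quantities recur:
$$s=\frac{KT}{mn},\qquad h=\min\{\eta KL,1\}.$$
Thus $ms$ is the number of passes over the local data.

### B. Problem Setup

Client $i$ holds $n$ samples $z_{ij}$ from a distribution $\mathcal D_i$, and all samples are independent. The population and empirical risks are
$$F(x)=\frac1m\sum_i\mathbb E_{z\sim\mathcal D_i}f(x;z),\qquad F_S(x)=\frac1{mn}\sum_{i,j}f(x;z_{ij}).$$

### C. The OledFL Algorithm

We study the SGD version of OledFL [1]. All clients start at zero. In round $t=1,\dots,T$, client $i$ computes
$$x_i^t=\sum_j(\mathbf W_t)_{ij}x_{j,K}^{t-1},\qquad x_{i,0}^t=x_i^t+\beta\,(x_i^t-x_{i,K}^{t-1}).$$
It then takes $K$ SGD steps of size $\eta$, each on one of its samples drawn uniformly with replacement, and arrives at $x_{i,K}^t$. The output is $\bar x^T=\frac1m\sum_ix_{i,K}^T$. The choice $\beta=0$ gives DFedAvg.

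The initialization applies the matrix $M_t=(1+\beta)\mathbf W_t-\beta\mathbf I$. We allow other matrices $M_t$ as well, always independent of the data and of the sample indices.

## IV. Theoretical Analysis

### A. Generalization Error and Excess Risk

The generalization error is $\mathbb E[F(\bar x^T)-F_S(\bar x^T)]$, and the excess risk is $\mathbb EF(\bar x^T)-\inf F$. Let $\mathcal E$ be the supremum of the absolute generalization error over all dimensions, client distributions and losses satisfying Assumption 1.

### B. Definition and Assumptions

**Assumption 1.** Each $f(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth. Moreover, $\eta\le1/L$ and $K\le n$.

**Definition 1 (Random topology).** Let $m$ be even. In each round draw $k$ independent uniform perfect matchings $\pi_{t,1},\dots,\pi_{t,k}$ of the clients, independently of other rounds. Let $\pi_{t,0}$ be the identity. Given weights with $\sum_{l=0}^k\omega_l=1$, put
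$$(M_tX)_i=\sum_{l=0}^k\omega_l\,x_{\pi_{t,l}(i)} .$$

This is our model of the random bidirectional topology in [1]. If $\mathbf W_t$ has uniform weights $1/(k+1)$, then OledFL has
$$\omega_0=\frac{1-k\beta}{k+1},\qquad\omega_1=\dots=\omega_k=\frac{1+\beta}{k+1},\qquad\sum_l\omega_l^2=\frac{1+k\beta^2}{k+1}.\tag{1}$$

**Assumption 2.** The weights are nonzero, at least one is negative, and $\sum_l\omega_l^2<1$.

The function $\phi(r)=\sum_l|\omega_l|^r$ is then strictly decreasing, with $\phi(1)>1>\phi(2)$. Define $q\in(1,2)$ by
$$\phi(q)=1 .$$
By (1), OledFL satisfies Assumption 2 for $1/k<\beta<1$. Throughout, the positive constants $c,C,C_0,m_0$ depend only on the weights.

### C. Generalization Analysis

**Theorem 1.** Consider the random topology under Assumptions 1 and 2, with $m\ge m_0$.

(a) For every $T$,
$$\mathcal E\le C\eta G^2\Big[s+\max\{hs,1/m\}^{1/q}\Big].$$

(b) If $hKT\ge n$ and $T\ge C_0\log m$, then
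$$\mathcal E\ge c\,\eta G^2\Big[s+(hs)^{1/q}\Big].$$
This holds even when all clients have the same distribution.

The condition $hKT\ge n$ says that $hs\ge1/m$, so the bounds match under the hypotheses of (b).

**Corollary 1.** Fix $k\ge2$ and run OledFL with the weights (1) under Assumption 1.

- For $0\le\beta\le1/k$, we have $\mathcal E=\Theta(\eta G^2s)$.
- For fixed $\beta\in(1/k,1)$, under the hypotheses of Theorem 1(b), we have $\mathcal E=\Theta\big(\eta G^2[s+(hs)^{1/q}]\big)$.

The exponent $q$ increases strictly from $1$ to $2$ as $\beta$ increases from $1/k$ to $1$.

**Remark 1 (Effective number of clients).** With $h=1$ and one pass, the error is of order $\eta G^2m^{-1/q}$, against $\eta G^2/m$ for averaging. For $k=10$, the choices $\beta=0.8$ and $\beta=0.99$ give $1/q\approx0.61$ and $1/q\approx0.51$. These are asymptotic exponents and are not predictions for $m=100$.

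**Remark 2 (When extrapolation is free).** In the regime of Theorem 1(b), the centralized order is retained exactly when $h=O(s^{q-1})$. In particular, it is retained once $KT\ge mn$.

**Remark 3 (Mechanism).** Each use of a sample creates a perturbation, which mixing splits into $k+1$ pieces per round. The sum of the $q$-th powers of their sizes is conserved. Hence there are about $\delta^{-q}$ pieces of relative size $\delta$, with total absolute size $\delta^{1-q}$.

For linear losses the signs cancel in the average model. A convex loss that curves on only one side pushes back on negative pieces and leaves positive ones alone. Once the average has moved by $\delta$, only pieces larger than $\delta$ reach the curved side. Balancing $\delta$ against $hs\,\delta^{1-q}$ gives $\delta=(hs)^{1/q}$.

### D. Excess Risk Analysis

**Theorem 2.** Under the hypotheses of Theorem 1(b), suppose also that $s\le1$. There is a problem with IID data satisfying Assumption 1 on which both of the following hold.

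- The signed scheme has excess risk at least $c\,\eta G^2(hs)^{2/q}/s$.
- Every scheme with nonnegative doubly stochastic mixing matrices and the same $\eta,K,T$ has excess risk at most $\eta G^2s/6$.

**Remark 4.** For $h=1$ and one pass, the ratio is at least $c\,m^{2-2/q}$. The comparison includes DFedAvg on any topology and centralized FedAvg with full participation. It is made at equal step sizes, and we claim no separation after retuning $\eta$.

### E. Arbitrary Topologies

**Assumption 3.** The matrices $M_t$ are independent, and their rows and columns sum to one. For some $\psi<1$, we have $\mathbb E|M_tX|_2^2\le\psi^2|X|_2^2$ whenever $\bar X=0$.

**Theorem 3.** Under Assumptions 1 and 3,
$$\mathcal E\le2\eta G^2\Big[s+\frac{\psi}{1-\psi}\sqrt{2\eta KL\,s}\Big].$$

**Remark 5.** On a fixed graph with symmetric $\mathbf W$, this covers OledFL whenever $\psi=\max_{j\ge2}|(1+\beta)\lambda_j(\mathbf W)-\beta|<1$. It also covers applying a normalized Chebyshev polynomial of $\mathbf W$ in each round. Letting $q$ approach $2$ in Theorem 1 shows that no exponent larger than $1/2$ works for all $\psi<1$, even with constants depending on $\psi$.

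**Remark 6 (Non-convex losses).** If convexity is dropped from Theorem 1(a), the error is at most $Ce^{\eta KLT}\eta G^2[s+\max\{s,1/m\}^{1/q}]$. This is proved in Appendix B. We do not claim that it is sharp.

## V. Conclusion

For smooth convex losses on random topologies, the worst-case generalization error of opposite lookahead is governed by the $\ell_q$ norm that its weights preserve. Extrapolation costs nothing up to $\beta=1/k$. Beyond that point it costs a power of the number of clients, unless local training is short or the number of passes is large. The sharp law for a given fixed graph and the sharp law for non-convex losses remain open.

## References

[1] Q. Li, M. Zhang, M. Wang, Q. Yin, L. Shen. OledFL: Unleashing the potential of decentralized federated learning via opposite lookahead enhancement. arXiv:2410.06482, 2024.

[2] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

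[3] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[4] D. Richards, P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*, 2020.

[5] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.

[6] Y. Liang, Y. Sun, X. Cao, L. Shen. Stability and generalization of Push-Sum based decentralized optimization over directed graphs. arXiv:2602.20567, 2026.

[7] J. Wang, P. Luo, Z. Wen, D. Li, T. Sun. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205, 2026.

[8] Y. Sun, L. Shen, D. Tao. Understanding how consistency works in federated learning via stage-wise relaxed initialization. *NeurIPS*, 2023.

[9] L. Xiao, S. Boyd. Fast linear iterations for distributed averaging. *Systems & Control Letters*, 2004.

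[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[11] N. Loizou, P. Richtárik. Revisiting randomized gossip algorithms. arXiv:1905.08645, 2019.

[12] R. Durrett, T. Liggett. Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete*, 1983.

[13] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

[14] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[15] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

## Appendix

Appendix A collects the lemmas. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

### A. Important Lemmas

Fix a sample belonging to client $i^*$, and let $B_t$ be the number of times it is drawn in round $t$. These variables are independent and $\mathrm{Binomial}(K,1/n)$. Since $K\le n$,
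$$\mathbb E\sum_tB_t=ms,\qquad\mathbb E\sum_tB_t^2\le2ms,\qquad\mathbb E\Big(\sum_tB_t\Big)^2\le ms+(ms)^2.\tag{2}$$

Write $\mathbb E_*$ for expectation over the mixing matrices, with the data and all sample indices fixed. Put $\|X\|_*=(\mathbb E_*|X|_2^2)^{1/2}$. Under Assumption 3, $\|M_tX\|_*\le\|X\|_*$ whenever $X$ does not depend on $M_t$.

#### 1) The difference of two runs

Replace the fixed sample by another one, and run the algorithm twice with the same randomness. Let $D^t$ be the difference of the two states after round $t$. Exchanging each training sample with an independent copy gives the standard bound [2], [3]
$$\mathcal E\le G\sup\mathbb E\|\bar D^T\|,\tag{3}$$
where the supremum is over losses and such pairs of datasets.

**Lemma 1 (Local steps).** Under Assumption 1, with $u=2\eta G$,
$$D^t=J^tM_tD^{t-1}+\xi^t,\qquad D^0=0.\tag{4}$$
Here $\xi^t$ is supported at $i^*$, where its norm is at most $uB_t$. The operator $J^t$ acts at each client by a matrix $J$ satisfying
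$$\|J\|\le1,\qquad\|J-I\|\le\eta KL,\qquad\|J(y+e)-e\|^2\le\|y\|^2+\eta KL\|e\|^2\tag{5}$$
for all $y,e$. Neither $J^t$ nor $\xi^t$ depends on later mixing matrices.

*Proof.* At a step using a common sample, let $v$ and $g$ be the differences of the iterates and of the gradients. Co-coercivity gives $\|g\|^2\le L\langle g,v\rangle$. Thus $H=gg^\top/\langle g,v\rangle$, with $H=0$ if $g=0$, satisfies $Hv=g$ and $0\preceq H\preceq LI$.

At a step using the replaced sample, take $H=0$ and add a vector of norm at most $u$. Let $J$ be the product of the $K$ contractions $I-\eta H$. This gives (4) and the first two bounds in (5).

For the third bound, put $z=y+e$. Since $\eta H^2\preceq H$,
$$\|y-\eta Hz\|^2\le\|y\|^2-\eta\langle z,Hz\rangle+2\eta\langle e,Hz\rangle\le\|y\|^2+\eta\langle e,He\rangle .$$
Apply this $K$ times with the same $e$. ∎

**Lemma 2 (Transfer to the average).** Let Assumptions 1 and 3 hold. Suppose that $V^0=0$ and
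$$M_tV^{t-1}=U^t+R^t,\qquad V^t=J^tU^t+\xi^t,\tag{6}$$
where $U^t$ and $R^t$ do not depend on later mixing matrices. Suppose also that $|U^t|_1\le a_t$, with $a_t$ determined by the sample indices. Then
$$\mathbb E_*\|\bar D^T\|\le\sqrt{\eta KL}\left[\frac{\big(\sum_t\|(R^t)^\perp\|_*^2\big)^{1/2}}{1-\psi}+\Big(\sum_ta_t^2\Big)^{1/2}\right]+\eta KL\sum_ta_t+\frac um\sum_tB_t .$$

*Proof.* Define $Q^0=0$ and $Q^t=M_tQ^{t-1}+(R^t)^\perp$. Each $Q^t$ has mean zero, so
$$\|Q^t\|_*\le\psi\|Q^{t-1}\|_*+\|(R^t)^\perp\|_* .$$
Young's convolution inequality gives $\sum_t\|Q^t\|_*^2\le(1-\psi)^{-2}\sum_t\|(R^t)^\perp\|_*^2$.

Put $Y^t=D^t-(V^t)^\perp-Q^t$ and $\Phi^t=Q^t-\bar U^t$. Then $\bar Y^t=\bar D^t$. Since $\bar V^{t-1}=\bar U^t+\bar R^t$,
$$M_tD^{t-1}=M_tY^{t-1}+U^t+\Phi^t .$$
Substituting into (4) gives
$$Y^t=\big[J^t(M_tY^{t-1}+\Phi^t)-\Phi^t\big]+(\bar V^t-\bar U^t).$$
By (5),
$$\|Y^t\|_*\le\big(\|Y^{t-1}\|_*^2+\eta KL\|\Phi^t\|_*^2\big)^{1/2}+\eta KL\,a_t+uB_t/m .$$
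By induction, $\|Y^T\|_*$ is at most $(\eta KL\sum_t\|\Phi^t\|_*^2)^{1/2}$ plus the sum of the additive terms. Finally, use $\|\Phi^t\|_*\le\|Q^t\|_*+a_t$. ∎

#### 2) The cascade on a random topology

The remaining lemmas use Definition 1 and Assumption 2. Let $\omega_{\min}$ and $\omega_{\max}<1$ be the smallest and largest of the $|\omega_l|$.

**Lemma 3 (Contraction).** For $m\ge m_0$, Assumption 3 holds with $\psi^2=(1+\phi(2))/2$.

*Proof.* If $\bar X=0$, then a uniform matching maps $X$ to $-X/(m-1)$ in expectation. Expanding the square and using independence gives
$$\mathbb E|M_tX|_2^2\le\Big[\phi(2)+\frac{\phi(1)^2}{m-1}\Big]|X|_2^2 .\qquad∎$$

A *route* is a nonempty word $w$ over $\{0,\dots,k\}$ whose first letter is nonzero. Its weight $\omega(w)$ is the product of the weights of its letters.

Fix $\delta\in(0,1]$. A route is *live* if $|\omega(w)|\ge\delta$. It is *terminal* if it is not live and deleting its last letter leaves a live route or the empty word.

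**Lemma 4 (Counting routes).**

(i) There are $\Theta(\delta^{-q})$ terminal routes and $O(\delta^{-q})$ live routes.

(ii) The sum of $|\omega(w)|$ over all these routes is at most $C\delta^{1-q}$.

(iii) There is a set $\mathcal N_\delta$ of $\Theta(\delta^{-q})$ routes, each with length at most $C(1+\log(1/\delta))$ and weight at most $-\omega_{\min}^2\delta$.

*Proof.* The live and terminal routes form a finite tree below the empty word. Replacing a route by its $k+1$ children preserves the sum of $|\omega(w)|^q$. Over the terminal routes this sum therefore equals $1-|\omega_0|^q$. Their absolute weights lie in $[\omega_{\min}\delta,\delta)$, which determines their number. There are fewer live routes than terminal routes. This proves (i).

The same replacement multiplies absolute weight by $\phi(1)$. Hence
$$(\phi(1)-1)\sum_{\rm live}|\omega(w)|\le\sum_{\rm terminal}|\omega(w)|\le C\delta^{1-q},$$
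which proves (ii).

For (iii), keep each terminal route of negative weight. To each of the others, append a letter of negative weight. The resulting routes are distinct, because each has exactly one terminal prefix. The length bound follows from $\omega_{\max}<1$. ∎

We now construct a decomposition (6) from *particles*. Each particle sits at a client and carries a vector. Initially there is one particle, the *source*, which sits at $i^*$ and carries zero.

At the mixing step of round $t$, a particle at $i$ carrying $v$ splits into $k+1$ children. Child $l$ sits at $\pi_{t,l}(i)$ and carries $\omega_lv$. Child $0$ of the source remains the source. Every other particle has a label $(\sigma,w)$, meaning that it left the source after round $\sigma$ and followed the route $w$. It exists in round $\sigma+|w|$.

Particles with terminal routes are summed into $R^t$ and removed. The source and the live particles are summed into $U^t$. Each of them is then multiplied by the matrix $J$ of its client, and $\xi^t$ is added to the source. The result is $V^t$.

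Define $Z_\sigma=|\omega_0|Z_{\sigma-1}+B_\sigma$, with $Z_\sigma=0$ for $\sigma\le0$. After round $\sigma$ the source has norm at most $uZ_\sigma$. Hence particle $(\sigma,w)$ has norm at most $uZ_\sigma|\omega(w)|$.

**Lemma 5 (Collisions).** Two distinct particles of the same round sit at the same client with probability at most $1/(m-1)$.

*Proof.* Pad their routes on the left with zeros. This gives two distinct words of length $t$, both starting at $i^*$; the source corresponds to the zero word.

Consider the last round in which the letters differ. At least one of the two letters is nonzero. Conditionally on all other matchings, the corresponding particle moves to a uniform choice among $m-1$ clients. Later rounds apply the same bijections to both particles. ∎

**Lemma 6 (Size of the cascade).** Let $m^{-1/q}\le\delta\le1$, and put
$$a_t=\frac um\Big(Z_{t-1}+\sum_{\rm live}|\omega(w)|Z_{t-|w|}\Big),\qquad r_t=\frac um\sum_{\rm terminal}|\omega(w)|Z_{t-|w|}.$$
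Then $|U^t|_1\le a_t$, and
$$\sum_t(a_t+r_t)\le\frac{Cu\delta^{1-q}}m\sum_tB_t,\qquad\sum_t\big(a_t^2+r_t^2+\|R^t\|_*^2\big)\le\frac{Cu^2\delta^{2-q}}m\sum_tB_t^2 .$$

*Proof.* The bound on $|U^t|_1$ is the triangle inequality. By Lemma 4(ii), the sequences $a$ and $r$ are convolutions of $B$ with nonnegative kernels of total mass at most $Cu\delta^{1-q}/m$. Young's inequality and $\delta^{-q}\le m$ give the bounds involving them.

By Lemma 5,
$$\|R^t\|_*^2\le\frac{u^2}m\sum_{\rm terminal}\omega(w)^2Z_{t-|w|}^2+\frac m{m-1}\,r_t^2 .$$
Sum over $t$, using $\sum_{\rm terminal}\omega(w)^2\le C\delta^{2-q}$ and $\sum_\sigma Z_\sigma^2\le C\sum_tB_t^2$. ∎

### B. Proofs of the Upper Bounds

#### 1) Proof of Theorem 3

Apply Lemma 2 with $U^t=0$, $V^t=\xi^t$ and $R^t=M_t\xi^{t-1}$, where $\xi^0=0$ and $B_0=0$. Then $a_t=0$ and $\|(R^t)^\perp\|_*^2\le\psi^2u^2B_{t-1}^2/m$. Average over the sample indices using Jensen's inequality and (2), and apply (3). ∎

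#### 2) Proof of Theorem 1(a)

We claim that for every $\delta\in[m^{-1/q},1]$,
$$\mathbb E\|\bar D^T\|\le Cu\Big[\sqrt{hs\,\delta^{2-q}}+hs\,\delta^{1-q}+s\Big].\tag{7}$$
Given (7), choose $\delta^q=\min\{1,\max\{hs,1/m\}\}$. If $hs\le1$, the first two terms are at most $\delta$. If $hs>1$, they are at most $s$. The theorem then follows from (3).

If $\eta KL\le1$, then (7) follows from Lemmas 2, 3 and 6, together with Jensen's inequality and (2).

It remains to prove (7) with $h=1$. For this we use only (4) and $\|J\|\le1$. Put $Y^t=D^t-V^t$ and $\Lambda=\max_{t\le T}\|Y^t\|_*$. Then $Y^t=J^t(M_tY^{t-1}+R^t)$, so
$$\|Y^t\|_*^2\le\|Y^{t-1}\|_*^2+\|R^t\|_*^2+\frac2m\,\mathbb E_*\sum_i\|(M_tY^{t-1})_i\|\,\|R_i^t\|.\tag{8}$$

Fix a terminal particle of round $t$. Let $i_0=i^*,i_1,\dots,i_t$ be the positions along its padded word, and put
$$g_j=\mathbb E_*\|(M_jY^{j-1})_{i_j}\| .$$
For $j<t$, its ancestor in round $j$ is the source or a live particle. Lemma 5 therefore gives $\mathbb E_*\|R^j_{i_j}\|\le2r_j$, and hence
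$$\mathbb E_*\|Y^j_{i_j}\|\le g_j+2r_j .$$

The vector $(M_jY^{j-1})_{i_j}$ is a sum of $k+1$ terms. One is a weight times $Y^{j-1}_{i_{j-1}}$. Each of the others is evaluated at a client that, given the earlier rounds, takes any particular value with probability at most $1/(m-1)$. Thus, with $g_0=r_0=0$,
$$g_j\le\omega_{\max}(g_{j-1}+2r_{j-1})+2\phi(1)\Lambda .$$
Iterating gives $g_t\le C\Lambda+C\sum_{j=1}^{t}\omega_{\max}^jr_{t-j}$.

The last term of (8) is at most $2r_t$ times this bound. Summing (8) and using Young's inequality,
$$\Lambda^2\le\sum_t\|R^t\|_*^2+C\Lambda\sum_tr_t+C\sum_tr_t^2 .$$
Consequently $\Lambda\le C(\sum_t\|R^t\|_*^2)^{1/2}+C\sum_tr_t$. Since $\mathbb E_*\|\bar D^T\|\le\Lambda+a_T+uB_T/m$, Lemma 6 and (2) prove (7) with $h=1$. ∎

#### 3) Proof of Remark 6

Without convexity, take $H=gv^\top/\|v\|^2$ in Lemma 1, with $H=0$ if $v=0$. Then $\|H\|\le L$. With $\Gamma=(1+\eta L)^K$, we have $\|J\|\le\Gamma$ and $\|\xi^t_{i^*}\|\le\Gamma uB_t$.

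The sequence $D^t/\Gamma^t$ therefore satisfies (4) with contractions and with perturbations of norm at most $uB_t$. Apply the case $h=1$ just proved, and use $\Gamma^T\le e^{\eta KLT}$. ∎

### C. Proofs of the Lower Bounds

#### 1) The hard problem

Replacing $L$ by $h/(\eta K)\le L$ only shrinks the class of losses, so assume $\eta KL=h$. Take any $d\ge2(mn)^2$, and let every client draw its samples uniformly from $\{1,\dots,d\}$.

For a level $\theta>0$ to be chosen, put $\lambda=L\theta/2$ and define
$$f(x;z)=-\frac G3x_z+\rho(x),\qquad\rho(x)=\max_{p\in\mathcal P}\Big\{-\langle p,x\rangle-\frac{\|p\|^2}L\Big\},$$
where $\mathcal P=\{p\in[0,\lambda]^d:\|p\|\le G/3\}$.

The function $\rho$ is nonnegative, convex, $G/3$-Lipschitz and $L/2$-smooth. Its negative gradient is the maximizer $p(x)$. We use two properties.

- **(P1)** If $x_j\ge0$, then $p_j(x)=0$.
- **(P2)** If at least $r$ coordinates of $x$ are at most $-\theta$, and $r\le G^2/(9\lambda^2)$, then $\sum_jp_j(x)\ge r\lambda$.

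For (P1), setting $p_j=0$ preserves feasibility and improves the objective. For (P2), suppose first that $\|p(x)\|<G/3$. Then $p(x)$ is also the maximizer over the box, so each of those $r$ coordinates receives $\lambda$. Otherwise $\sum_jp_j\ge\|p\|^2/\lambda\ge r\lambda$.

From now on let $u=\eta G/3$. A local step on sample $z$ adds $u$ to coordinate $z$ and adds the nonnegative *push* $\eta p(x)$. Mixing preserves averages, so $\bar x^T\ge0$. By (P1), coordinates outside the training set stay at zero. Therefore
$$F(\bar x^T)-F_S(\bar x^T)\ge\frac G3\Big(\frac1{mn}-\frac1d\Big)\sum_j\bar x_j^T\ge\frac G{6mn}\sum_j\bar x_j^T .$$

With probability at least $3/4$, all training samples are distinct. Conditionally on this event, symmetry among clients and samples shows that all training coordinates of $\bar x^T$ have the same expectation, which we call $\mu$. Hence
$$\mathcal E\ge G\mu/8,\qquad\mu\ge us,\qquad\mathbb E\|\bar x^T\|\ge\tfrac34\sqrt{mn}\,\mu.\tag{9}$$
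These bounds hold for every mixing scheme that preserves averages.

#### 2) Proof of Theorem 1(b)

By (9), it suffices to choose $\theta$ so that
$$\mu\ge c\,u\,(hs)^{1/q}.\tag{10}$$
We will fix a small $\varepsilon\le\omega_{\min}^2$ and then a large $A\ge\varepsilon^{-q}$. Until they are fixed, $c$ and $C$ do not depend on them. Set
$$\tau=(Ahs)^{1/q},\qquad\delta=\varepsilon\tau,\qquad\theta=\frac{u\,\omega_{\min}^2\tau}8,\qquad\Omega=ms\,\tau^{-q}=\frac m{Ah}.$$

Let $\tau_0\le1$ be a small constant, specified in Step 4. If $\tau>\tau_0$, then $hs$ is bounded below by a constant depending on $A$, and (10) follows from $\mu\ge us$. So assume $\tau\le\tau_0$. Since $hs\ge1/m$, we have $m^{-1/q}\le\delta\le1$. Throughout the proof, condition on a training set of distinct samples.

*Step 1: Decomposing one coordinate.* Fix a training coordinate, belonging to client $i^*$. Let $X^t\in\mathbb R^m$ be its values after round $t$. Then
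$$X^t=M_tX^{t-1}+uB_te_{i^*}+P^t,\qquad0\le P_i^t\le h\theta/2,$$
where $P^t$ is the total push on this coordinate in round $t$. The mean $\bar X^t$ is nondecreasing, and $\mathbb E\bar X^T=\mu$.

Build the cascade with threshold $\delta$, taking $J^t=I$ and $\xi^t=uB_te_{i^*}$. After round $\sigma$ the source carries $u\zeta_\sigma$, where $\zeta_0=0$ and $\zeta_\sigma=\omega_0\zeta_{\sigma-1}+B_\sigma$. Particle $(\sigma,w)$ carries $u\zeta_\sigma\omega(w)$.

The remainder $Y^t=M_tX^{t-1}-U^t$ satisfies $Y^t=M_t(Y^{t-1}+P^{t-1})+R^t$, with $Y^0=P^0=0$. The values at the start of round $t$ are therefore
$$M_tX^{t-1}=U^t+\bar X^{t-1}+\Phi^t,\qquad\Phi^t=(Y^t)^\perp-\bar U^t.\tag{11}$$
By Lemma 3,
$$\|(Y^t)^\perp\|_*\le\psi\|(Y^{t-1})^\perp\|_*+\|P^{t-1}\|_*+\|R^t\|_* .$$
Also $|P^t|_2^2\le\theta\bar P^t$ and $\sum_t\mathbb E\bar P^t\le\mu$. Young's inequality, Lemma 6 and (2) now give
$$\sum_t\mathbb E|\Phi^t|_2^2\le C\big(u^2\delta^{2-q}s+\theta\mu\big).\tag{12}$$

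*Step 2: Many negative particles.* Call $(\sigma,w)$ a *candidate* if $1\le\sigma\le T/2$, $\zeta_\sigma\ge1/2$ and $w\in\mathcal N_\tau$. By Lemma 4(iii), a candidate is live and carries at most $-4\theta$. It occurs by round $T$ because $T\ge C_0\log m$.

If $B_\sigma\ge1$, then $\max\{\zeta_{\sigma-1},\zeta_\sigma\}\ge1/2$. For $\omega_0>0$ this is immediate. For $\omega_0<0$, the inequality $\zeta_{\sigma-1}<1/2$ implies $\zeta_\sigma>1/2$.

The number of eligible times $\sigma$ is thus at least half the number of rounds up to $T/2$ with $B_\sigma\ge1$. It is at most $2\sum_\sigma Z_\sigma\le C\sum_tB_t$. We have $\Pr(B_\sigma\ge1)\ge K/(2n)$ and $ms\ge1$. By (2) and Lemma 4(iii), the number $N$ of candidates satisfies
$$\mathbb EN\ge c\,\Omega,\qquad\mathbb EN^2\le C\Omega^2.\tag{13}$$

*Step 3: Discarding disturbed candidates.* We discard candidates in three stages.

First, discard a candidate if it shares its client with the source or with another live particle of the same round. The list of candidates is independent of the matchings. By Lemmas 4 and 5, each is discarded with probability at most $C\delta^{-q}/m\le C\varepsilon^{-q}/A$. The remaining candidates occupy distinct pairs $(i,t)$ with $i\ne i^*$.

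Second, discard a candidate at $(i,t)$ if $\Phi_i^t>\theta$. By (12), the expected number of such pairs is at most
$$\frac{Cm}{\theta^2}\big(u^2\delta^{2-q}s+\theta\mu\big)\le C\Omega\Big(\varepsilon^{2-q}+\frac{A\mu}\theta\Big).$$

Third, discard all candidates if $\bar X^T>\theta$. By the Cauchy–Schwarz and Markov inequalities and (13), the expected loss is at most $C\Omega\sqrt{\mu/\theta}$.

Now fix $\varepsilon$ small, which is possible because $q<2$, and then fix $A$ large. The number $N'$ of surviving candidates satisfies
$$\mathbb EN'\ge\Omega\Big(c-\frac{CA\mu}\theta-C\sqrt{\mu/\theta}\Big).\tag{14}$$

By (11), a survivor at $(i,t)$ makes this coordinate at most $-2\theta$ at the start of the round. Client $i$ does not hold the corresponding sample, and the total push is at most $\theta/2$. The coordinate therefore stays below $-\theta$ throughout the round.

*Step 4: Survivors produce pushes.* Now consider all training coordinates together. Let $r(i,t)$ be the number of coordinates with a survivor at $(i,t)$.

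For each $w\in\mathcal N_\tau$, reversing the matchings determines both the client from which such a particle came and its departure time $\sigma$. That client makes $K$ draws per round, so the values $Z_\sigma$ of its coordinates sum to at most $K/(1-|\omega_0|)$. At most $CK$ of these coordinates can have $\zeta_\sigma\ge1/2$. Hence, deterministically,
$$r(i,t)\le CK\tau^{-q}.$$

On the other hand, $\lambda\le G\tau/K$, so $G^2/(9\lambda^2)\ge K^2/(9\tau^2)$. Since $q<2$, we may choose $\tau_0$, depending only on the weights, so that (P2) applies with $r=r(i,t)$. The total push at $(i,t)$, summed over coordinates, is then at least
$$K\eta\lambda\,r(i,t)=h\theta\,r(i,t)/2 .$$

Sum over clients and rounds, take expectations, and use the symmetry of the training coordinates. This gives $\mu\ge\frac{h\theta}{2m}\mathbb EN'$. Combining with (14) and $\Omega=m/(Ah)$,
$$c\le\frac{CA\mu}\theta+C\sqrt{\mu/\theta}.$$
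Thus $\mu/\theta$ is bounded below by a positive constant depending only on the weights. This proves (10). None of the constants depends on $d$. ∎

#### 3) Proof of Corollary 1

For $\beta\le1/k$, the matrices $M_t$ are nonnegative and doubly stochastic. Equation (4) gives $|D^t|_1\le|D^{t-1}|_1+2\eta GB_t/m$, and hence $\mathcal E\le2\eta G^2s$, as in [4], [5]. Equation (9) gives $\mathcal E\ge\eta G^2s/24$.

For $1/k<\beta<1$, apply Theorem 1. On this interval every $|\omega_l|$ increases strictly with $\beta$, so $q$ does too. At the endpoints, (1) gives $\phi(1)=1$ and $\phi(2)=1$ respectively. ∎

#### 4) Proof of Theorem 2

Use the loss $f$ above. By (9) and (10), there is a constant $c_0\le1/2$ such that its output satisfies $\mathbb E\|\bar x^T\|\ge4\varrho$, where
$$\varrho=c_0\,\eta G\sqrt{mn}\,(hs)^{1/q}.$$
Put $\nu=1/(2\eta KT)$, and define
$$f'(x;z)=f(x;z)+\chi(\|x\|),\qquad\chi(r)=\begin{cases}\nu r^2/2,&r\le\varrho,\\ \nu\varrho\,(r-\varrho/2),&r>\varrho.\end{cases}$$

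Since $hT\ge n/K\ge1$, we have $\nu\le L/2$. Since $s\le1$, we have $(hs)^{1/q}\le\sqrt s$, and so $\nu\varrho\le G/3$. Thus $f'$ satisfies Assumption 1.

Let $F'$ be its population risk, and put $\alpha=G/(3\sqrt d)$. Take $d$ so large that $\alpha\le\nu\varrho/2$ and $\alpha^2/(2\nu)\le\eta G^2s/12$. From $F'(x)\ge\chi(\|x\|)-\alpha\|x\|$ and $F'(0)=0$, we obtain
$$F'(x)\ge\frac{\nu\varrho}2(\|x\|-\varrho),\qquad-\frac{\eta G^2s}{12}\le\inf F'\le0.\tag{15}$$

*The signed scheme.* Couple the runs on $f$ and $f'$. Gradient steps on $f$ are nonexpansive, and mixing is nonexpansive in $\|\cdot\|_*$. The added term moves each client by at most $\eta\nu\varrho$ per step. The two outputs therefore differ in expectation by at most $\eta KT\nu\varrho=\varrho/2$.

It follows that the output on $f'$ has expected norm at least $3\varrho$. By (15), its excess risk is at least
$$\nu\varrho^2=\frac{c_0^2}2\,\eta G^2\,\frac{(hs)^{2/q}}s .$$

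*Nonnegative schemes.* All iterates remain nonnegative. Indeed, $\rho$ has zero gradient on the nonnegative orthant, and the added term multiplies an iterate by a factor in $[0,1]$. If coordinate $j$ is drawn $N_j$ times in total, then $0\le\bar x_j^T\le uN_j/m$.

Counting pairs of draws, and using $KT\ge n$ and $d\ge2(mn)^2$,
$$\mathbb E\sum_jN_j^2\le mKT+\frac{m(KT)^2}n+\frac{(mKT)^2}d\le3mn\,(ms)^2 .$$
Hence
$$\mathbb EF'(\bar x^T)\le\frac\nu2\,\mathbb E\|\bar x^T\|^2\le\frac{3\nu}2u^2mn\,s^2=\frac{\eta G^2s}{12}.$$
Together with (15), this bounds the excess risk by $\eta G^2s/6$. ∎
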